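# CONCAVITY, EXACT PENALTIES AND CONTAMINATION BOUNDS FOR PROBABILISTIC PROGRAMS AT HIGH RELIABILITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT:

Prékopa's theory shows that probability functions are log-concave, a property which contamination destroys. We prove that at high reliability they are *concave*. This holds for every log-concave distribution with a continuous density and all jointly convex constraints, above a level that depends only on the distribution. For $m$ log-concave right-hand sides whose marginal tails satisfy a Weibull-type growth condition, it holds up to a violation probability of order $1/\ln m$, whatever the dependence.

In this range, a program with random right-hand sides is exactly equivalent to a convex penalty model with a fixed feasible set. It can also be solved from a sample of $(1-\lambda)P+\lambda Q$, where $P$ is unknown and $Q$ is arbitrary. One linear program gives a decision that costs no more than the optimum for $P$ at level $\varepsilon$. Its violation probability is at most $\varepsilon+\lambda/(1-\lambda)$ plus a sampling error, provided this total stays in the range. In general no method can guarantee a smaller loss. For mixtures whose weights are not too small we obtain convexity and global contamination bounds.

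Key words: Joint probabilistic constraints, concave distribution functions, exact penalty, contamination

AMC 2000: 90C15, 90C31, 60E15

## 1 Modeling background

### 1.1 Probabilistic constraints

A joint probabilistic constraint asks a decision $x\in\mathbb R^n$ to satisfy

$$H(x):=\mathrm{Prob}\,(g_k(x,\xi)\le 0\ \ \forall k)\ge 1-\varepsilon. \tag{1}$$

Its basic case is that of random right-hand sides $\omega\in\mathbb R^m$ with distribution $P$. Write $F_P(y)=P(\omega\le y)$ and $V_P=1-F_P$; the subscript is dropped when it is clear. The program is

$$\psi_\varepsilon(P):=\min\{c^\top x:\ x\in\mathcal X,\ V_P(Tx)\le\varepsilon\}, \tag{2}$$

where $\mathcal X$ is a nonempty convex polytope and $\min\emptyset=+\infty$.

For log-concave distributions and jointly convex $g_k$, the functions $H$ and $F$ are log-concave [16]. Convexity of the feasible sets extends to quasi-concave distributions [3]. Much less is known about concavity. Prékopa [17] proved it for the normal distribution function at large arguments, and for normal distributions Ehrhard's inequality [9] gives it on $\{F\ge1/2\}$. The eventual convexity results of [12, 18] rest on independence or on elliptical symmetry.

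For finitely supported distributions, (2) is NP-hard [14]. For covering problems, the polynomial-time method of [19] inflates both the cost and the violation probability by constant factors.

### 1.2 Penalties and contamination

Consider the contaminated distributions

$$P_\lambda=(1-\lambda)P+\lambda Q,\qquad 0\le\lambda\le1. \tag{3}$$

If a program has a fixed feasible set and an objective linear in the distribution, its optimal value is concave in $\lambda$, and global bounds follow. Problem (2) is not of this type; see [8] for bounds under distribution-dependent constraints.

Branda and Dupačová [4], extending [10], therefore replaced (2) by an asymptotically equivalent penalty model. They asked how to choose the penalty parameter, and noted that their lower bound cannot be evaluated without solving (2). They also pointed out that a concave $H$ would permit an exact scalarization.

They suggested a second route, through convexity of high quantiles in $\lambda$. That route is closed already for $P=N(0,1)$ and $Q=N(0,\sigma^2)$ with $\sigma>1$. The $(1-\varepsilon)$-quantile of $P_{1/2}$ is at least the $(1-2\varepsilon)$-quantile of $Q$, and for small $\varepsilon$ this exceeds the average of the two endpoint quantiles.

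Contamination also raises a computational question, because the data usually reveal only $P_\lambda$. Stability theory [11] describes the exact solutions of the perturbed nonconvex program but does not compute them. General methods for nearly convex functions [2] multiply the perturbation by the dimension.

We address these questions by proving the missing concavity. Section 2 gives a dimension-free criterion, valid for all quasi-concave distributions with nondegenerate marginals, under which a tangent plane of $F$ is an upper bound on a whole orthant. The criterion is then verified at high reliability under conditions on the density or on the marginal tails. Section 3 derives an exact penalty reformulation of (2) at these reliability levels. Section 4 applies it to contamination.

## 2 Concavity of probability functions

**Definition.** A distribution $P$ on $\mathbb R^m$ is *tail concave with parameters* $(\varepsilon_0,\ell)\in(0,1)\times\mathbb R^m$ if

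- $F$ is continuous and $P(\omega_k>\ell_k)>\varepsilon_0$ for all $k$;
- for every $b$ with $V(b)\le\varepsilon_0$ there is $q\in\mathbb R^m_+$ such that

$$F(y)\le F(b)+q^\top(y-b)\qquad\forall\, y\ge\ell. \tag{4}$$

By the first condition, $V(b)\le\varepsilon_0$ implies $b>\ell$. Notice that (4) is also required at points $y$ of low reliability. This gives the following form of Jensen's inequality, in which only the *average* violation probability has to be small.

**Lemma 1** *Let $P$ be tail concave with parameters $(\varepsilon_0,\ell)$, and let $Y\ge\ell$ be a random vector with finitely many values. If $EV(Y)\le\varepsilon_0$, then $V(EY)\le EV(Y)$. In particular, the set $\{V\le\varepsilon_0\}$ is convex and $F$ is concave on it.*

Proof: Suppose not. Then there is $r\in(0,\varepsilon_0]$ with $EV(Y)\le r<V(EY)$. By continuity, $V(b)=r$ for some $b=EY+t\mathbf 1$ with $t>0$. Averaging (4) gives
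$$r\ge EV(Y)\ge r+t\textstyle\sum_kq_k,$$
so $q=0$. Now (4) says that $V(y)\ge r$ for all $y\ge\ell$, which fails for large $y$. The last assertion is the case of two-valued $Y$. □

### 2.1 A criterion for supporting planes

Throughout this section $\omega=A\xi+\omega^0$, where the rows $A_k$ are nonzero and $\xi\in\mathbb R^s$ has a density $f$ such that $f^{-1/s}:\mathbb R^s\to(0,\infty]$ is convex. By [3], these are exactly the quasi-concave distributions with nondegenerate marginals, singular ones included. The log-concave ones correspond to log-concave $f$.

For a convex set $C\subset\mathbb R^s$, the *section function*

$$t\mapsto |A_k|^{-1}\int_{C\cap\{\omega_k=t\}}f\,d\mathcal H^{s-1} \tag{5}$$

is a density of $\omega_k$ on the event $\{\xi\in C\}$. We use two classical facts. The function (5) is quasi-concave on $\mathbb R$; indeed its reciprocal is convex [3, 5]. It is log-concave if $f$ is [16]. For $C=\mathbb R^s$ it is the marginal density, denoted $f_k$.

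Fix $b$ and put $K=\{\xi:\omega\le b\}$. If several indices define the same half-space $\{\xi:\omega_k\le b_k\}$, retain only the first. Let $I$ be the set of retained indices. For $k\in I$, let $q_k(b)$ be the value of (5) for $C=K$ and $t=b_k$. For $k\notin I$, put $q_k(b)=0$. For smooth nondegenerate distributions this is the usual formula for $\partial F/\partial y_k$.

**Theorem 1** *Let $b>\ell$ and assume that*

$$q(b)^\top(b-\ell)<\min_k P(\omega\le b,\ \omega_k>\ell_k). \tag{6}$$

*Then (4) holds with $q=q(b)$.*

To see what (6) demands, take $y=\ell$ in (4). This shows that $q(b)^\top(b-\ell)\le F(b)$ is necessary. If $\ell$ is the vector of medians, the theorem says that $q(b)^\top(b-\ell)<F(b)-1/2$ is sufficient.

The proof divides the sample space into convex cells, one for each constraint. For $J\subset I$ and positive weights $v_k$, $k\in J$, put

$$C_k=\Big\{\xi:\ \frac{\omega_k-b_k}{v_k}\ge\frac{\omega_j-b_j}{v_j}\ \ \forall j\in J\Big\}. \tag{7}$$

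These polyhedra cover $\mathbb R^s$. They overlap only in null sets, because the affine functions being compared are distinct. Let $h_k$ be the section function of $C_k$ for the coordinate $\omega_k$, and let $G_k(t)=\int_t^\infty h_k$. Then, for *every* choice of weights,

$$h_k(b_k)\ge q_k(b),\qquad \sum_{k\in J}G_k(y_k)\le V(y)\quad\forall y. \tag{8}$$

The first relation holds because $C_k\cap\{\omega_k=b_k\}=\{\omega_k=b_k,\ \omega_j\le b_j\ \forall j\in J\}$. It is an equality if $J=I$. The second holds because the events $C_k\cap\{\omega_k>y_k\}$ are essentially disjoint. It is an equality if $J=I$ and $y=b$.

Thus the weights move probability between cells without changing the slopes at $b$. The next lemma selects them. It is a variant of the familiar construction of weighted partitions with prescribed masses, cf. [1].

**Lemma 2** *Let $\mu$ be a finite measure and let $\eta_k$, $k\in J$, be finitely many nonnegative real measurable functions. Assume that $\mu(v_j\eta_j=v_k\eta_k>0)=0$ for $j\ne k$ and all positive $v_j,v_k$. Let $\tau_k>0$ and $\theta_k\ge0$ satisfy $\sum_k\theta_k<\min_k\mu(\eta_k>\tau_k)$. Then there are positive weights $v$ such that*

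$$\mu_k(v):=\mu(\eta_k>\tau_k,\ v_k\eta_k\ge v_j\eta_j\ \forall j)\ge\theta_k\qquad\forall k\in J.$$

Proof: Ties are null, so $\mu_k$ is continuous. It is nonincreasing in $v_j$ for $j\neq k$. The set

$$\mathcal D=\{v\in[1,\infty)^J:\ \text{for each }k,\ v_k=1\text{ or }\mu_k(v)\le\theta_k\}$$

is closed and contains $\mathbf 1$. We show that it is bounded.

Otherwise there is a sequence in $\mathcal D$ along which $v_k\to\infty$ for $k$ in a nonempty set $J'$, while the other weights stay bounded. Passing to a subsequence, we may assume that a fixed index $i\in J'$ maximizes $v_k\tau_k$ over $J$.

On the event $\{\eta_i>\tau_i\}$, an index $k$ maximizing $v_k\eta_k$ satisfies $v_k\eta_k>v_i\tau_i\ge v_k\tau_k$, so $\eta_k>\tau_k$. Since $v_i\tau_i\to\infty$, the part of this event on which $k\notin J'$ has measure tending to zero. Hence

$$\liminf\sum_{k\in J'}\mu_k(v)\ge\mu(\eta_i>\tau_i)>\sum_k\theta_k.$$

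But eventually $v_k>1$, and so $\mu_k(v)\le\theta_k$, for all $k\in J'$. This is a contradiction.

Now let $v$ maximize $\sum_kv_k$ on $\mathcal D$. If $\mu_k(v)<\theta_k$ for some $k$, a small increase of $v_k$ would keep $v$ in $\mathcal D$. Hence $\mu_k(v)\ge\theta_k$ for all $k$. □

Proof of Theorem 1: Write $q=q(b)$ and $d=b-\ell$. Apply Lemma 2 with $J=I$, with $\mu$ the law of $\xi$ restricted to $\{\omega<b\}$, and with

$$\eta_k=1/(b_k-\omega_k),\qquad \tau_k=1/d_k.$$

By (6) we may take each $\theta_k$ slightly larger than $q_kd_k$. On $\{\omega<b\}$, maximizing $v_k\eta_k$ is the same as maximizing $(\omega_k-b_k)/v_k$. The cells (7) therefore satisfy

$$\int_{\ell_k}^{b_k}h_k>q_kd_k,\qquad h_k(b_k)=q_k,\qquad k\in I. \tag{9}$$

We claim that

$$G_k(t)\ge G_k(b_k)-q_k(t-b_k)\qquad\forall\, t\ge\ell_k. \tag{10}$$

By (9), $h_k$ exceeds $h_k(b_k)$ somewhere to the left of $b_k$. Quasi-concavity then gives $h_k\le q_k$ to the right of $b_k$. This proves (10) for $t\ge b_k$.

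For $\ell_k\le t<b_k$ we need $D(t):=\int_t^{b_k}(h_k-q_k)\ge0$. The set $\{h_k\ge q_k\}$ is an interval containing $b_k$. If it contains $t$, then $D(t)\ge0$. If it does not, then $h_k<q_k$ on $[\ell_k,t]$, and $D(t)\ge D(\ell_k)>0$ by (9).

Summing (10) over $k\in I$ and using (8), we get

$$V(y)\ge\sum_{k\in I}G_k(y_k)\ge V(b)-q^\top(y-b)\qquad\forall\, y\ge\ell. \qquad\square$$

### 2.2 High reliability levels

In this subsection $\ell$ is the vector of medians and $\bar F_k(t)=P(\omega_k>t)$. For $a\ge1$, call a marginal *$a$-regular* if $\bar F_k$ is positive and

$$(t-\ell_k)f_k(t)\le a\,\bar F_k(t)\ln\frac1{\bar F_k(t)}\qquad\forall\, t>\ell_k. \tag{11}$$

Condition (11) says that $-\ln\bar F_k(t)/(t-\ell_k)^a$ is nonincreasing. Exponential, Laplace and logistic marginals are 1-regular, and Weibull marginals of shape $a\geq 1$ are $a$-regular. Normal marginals are 2-regular, by the standard normal bounds $tf_k(t)\le(t^2+1)\bar F_k(t)$ and $\bar F_k(t)\le\frac12e^{-t^2/2}$.

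**Theorem 2** *$P$ is tail concave with parameters $(\varepsilon_0,\ell)$ in each of the following cases.*

- *(a) Each $f_k(t)$ tends to $0$ as $t$ increases to the upper end of its support, and $\varepsilon_0$ is sufficiently small.*
- *(b) The density $f$ is log-concave and continuous on $\mathbb R^s$, and $\varepsilon_0$ is below a positive bound which depends on $f$ but not on $m$, $A$ or $\omega^0$.*
- *(c) $P$ is log-concave with $a$-regular marginals, and*

$$\varepsilon_0\Big(1+4a\ln\frac m{\varepsilon_0}\Big)\le\frac12. \tag{12}$$

Proof: We take $\varepsilon_0<1/2$; in case (c) this is automatic. The marginals have densities, so the first condition of the definition holds. Let $V(b)\le\varepsilon_0$, and write $q=q(b)$ and $d=b-\ell>0$. The right-hand side of (6) is at least $1/2-\varepsilon_0$. By Theorem 1 it suffices to prove

$$q^\top d<1/2-\varepsilon_0. \tag{13}$$

(a) We have $q^\top d\le\sum_kd_kf_k(b_k)$ and $\bar F_k(b_k)\le\varepsilon_0$. If the upper end of the support is finite, quasi-concavity and the assumption imply that $f_k$ vanishes from that point on. If it is infinite, $f_k$ is integrable and eventually nonincreasing, so $tf_k(t)\to0$. In both cases $d_kf_k(b_k)\to0$ as $\varepsilon_0\to0$, uniformly in $b$.

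(b) Choose $\rho$ with $\mathrm{Prob}(|\xi|\le\rho)>1/2$. Then $|\ell_k-\omega^0_k|\le\rho|A_k|$, so $d_k/|A_k|\le|\xi|+\rho$ on the hyperplane $\{\omega_k=b_k\}$. Summing over the facets of $K$,

$$q^\top d\le\int_{\partial K}(|\xi|+\rho)f\,d\mathcal H^{s-1}\le\sup_{\partial K}\sqrt f\cdot\int_{\partial K}(|\xi|+\rho)\sqrt f\,d\mathcal H^{s-1}.$$

A log-concave density decays exponentially. The part of a convex surface inside a ball has area at most that of the bounding sphere. So the last integral is bounded by a constant depending only on $f$.

Next, $f$ is uniformly continuous. For each $\gamma>0$ there is thus a radius $r>0$ such that $f\ge\gamma/2$ on the ball of radius $r$ about any point where $f\ge\gamma$. If such a point lies on $\partial K$, half of that ball is outside $K$. Then $V(b)$ is at least a positive number depending only on $f$ and $\gamma$. Hence $\sup_{\partial K}f\to0$ uniformly as $\varepsilon_0\to0$, and (13) follows.

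(c) We compare each facet with the probability beyond it. This idea goes back to Nazarov [15], who used it for the normal distribution. Put $L=\ln(m/\varepsilon_0)$ and

$$J=\{k\in I:\ \bar F_k(b_k)>\varepsilon_0/m\}.$$

By (12), $\varepsilon_0<1/e$. The function $u\ln(1/u)$ increases on $(0,1/e)$, so (11) gives

$$\sum_{k\notin J}q_kd_k\le\sum_{k\in I\setminus J}d_kf_k(b_k)\le a\varepsilon_0L. \tag{14}$$

For $k\in J$ put $\tau_k=d_k/a$, and let $B=\sum_{k\in J}q_k\tau_k$. We show that $B\le e\varepsilon_0L$. We may assume $B>0$ and set $\alpha_k=q_k\tau_k/B$. By regularity,

$$-\ln\bar F_k(b_k+\tau_k)\le(1+1/a)^a\,\big(-\ln\bar F_k(b_k)\big)<eL,\qquad k\in J.$$

So Lemma 2 applies to the law of $\xi$, with $\eta_k=(\omega_k-b_k)^+$ and $\theta_k=\alpha_k\exp(-eL)$. Using the reciprocals of its weights in (7), we get cells with

$$G_k(b_k+\tau_k)\ge\alpha_k\exp(-eL),\qquad k\in J.$$

By (8), $\sum_{k\in J}G_k(b_k)\le\varepsilon_0$. Hence some $k$ with $\alpha_k>0$ has $0<G_k(b_k)\le\varepsilon_0\alpha_k$. Fix this $k$.

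Log-concavity of $h_k$ gives $h_k(b_k)h_k(t+u)\le h_k(t)h_k(b_k+u)$ for $t\ge b_k$ and $u\ge0$. Integrating over $u$ and using (8), we get $q_kG_k(t)\le G_k(b_k)h_k(t)$. Consequently

$$\alpha_k\exp(-eL)\le G_k(b_k+\tau_k)\le G_k(b_k)\exp\Big(-\frac{q_k\tau_k}{G_k(b_k)}\Big)\le\varepsilon_0\alpha_k\exp(-B/\varepsilon_0).$$

Thus $B\le e\varepsilon_0L$. Together with (14) and (12),

$$q^\top d\le(e+1)a\varepsilon_0L<4a\varepsilon_0L\le1/2-\varepsilon_0.\qquad\square$$

Since (b) is uniform in the number of constraints, it extends to the general model (1).

**Corollary 1** *Let $\xi$ have a log-concave density which is continuous on $\mathbb R^s$. There is $\varepsilon_0>0$ with the following property. For all jointly convex functions $g_k:\mathbb R^n\times\mathbb R^s\to\mathbb R$, the function $H$ is concave on the convex set $\{H\ge1-\varepsilon_0\}$. The same is true for every finite mixture of such distributions.*

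Proof: The closed convex set $\{(x,\xi):g_k(x,\xi)\le0\ \forall k\}$ is a decreasing intersection of polyhedra. Their probability functions $H_i$ decrease to $H$.

Let $H(x),H(x')\ge1-\varepsilon_0$. Any defining inequality that does not involve $\xi$ holds at $x$ and $x'$, and hence on the segment between them. On that segment, $H_i$ is therefore either identically $1$, or a distribution function covered by Theorem 2(b) composed with an affine map. By Lemma 1 it is concave there, and so is the limit $H$.

For a mixture with smallest weight $\pi>0$, take $\varepsilon_0$ valid for all components. If $H(x)\ge1-\pi\varepsilon_0$, then $x$ lies in the convex set where each component has reliability at least $1-\varepsilon_0$. On that set $H$ is concave. □

EXAMPLE 1
Some assumption at the boundary of the support is needed. For the uniform distribution on the unit square, $F(t,t)=t^2$, so $F$ is not concave at any level $\varepsilon_0>0$.

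The order $1/\ln m$ in (12) cannot be improved either. Let the $\omega_k$ be independent with $\bar F_k(t)=\exp(-t^a)$ for $t\ge0$, and put $\varepsilon=2/(a\ln m)$. Define $b=t\mathbf 1$ by $V(b)=\varepsilon$, and let $u=(\ln(1/\varepsilon))^{1/a}$ be the marginal quantile. As $m\to\infty$ we have $me^{-t^a}\sim\varepsilon$, $t^a\sim\ln m$ and $u/t\to0$. Hence

$$D:=\nabla F(b)^\top(b-u\mathbf 1)=(1-\varepsilon)\frac{me^{-t^a}}{1-e^{-t^a}}\,at^{a-1}(t-u)\to2.$$

Let $Y=u\mathbf 1$ with probability $\pi$, and $Y=u\mathbf 1+(b-u\mathbf 1)/(1-\pi)$ otherwise. Then $EY=b$, while

$$EF(Y)\ge F(b)+\pi(D-1)+o(\pi)>F(b)$$

for large $m$ and small $\pi$. Any vector $\ell$ admissible at level $\varepsilon$ lies below $u\mathbf 1$. By Lemma 1, $P$ is not tail concave at this level.

## 3 Probabilistic programs and their exact penalty reformulation

Fix $\ell\in\mathbb R^m$. Let $\mathcal W$ be the set of pairs $w=(x,Y)$, where $x\in\mathcal X$ and $Y$ is a random vector with finitely many values such that

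$$Y\ge\ell,\qquad EY\le Tx.$$

Scenario $\omega$ is charged the penalty $\mathrm{Prob}(\omega\not\le Y)$, the probability being taken over $Y$. For a distribution $R$ of $\omega$ and $N\ge0$, the penalty model is

$$\varphi_N(R)=\inf_{w\in\mathcal W}\Phi_N(w,R),\qquad \Phi_N(w,R)=c^\top x+N\,EV_R(Y). \tag{15}$$

The set $\mathcal W$ does not depend on $R$, and the objective is linear in $R$. The problem is convex, since decisions can be averaged and laws of $Y$ can be mixed.

For finitely supported $R$ it is a linear program. Let the scenarios be $\omega^1,\dots,\omega^S$, with probabilities $\pi_i$. Let $t_{k1}<t_{k2}<\dots$ be the distinct values $\omega^i_k$ exceeding $t_{k0}:=\ell_k$. Consider the constraints

$$\begin{aligned}
&x\in\mathcal X,\qquad T_kx\ge\ell_k+\textstyle\sum_{j\geq 1}(t_{kj}-t_{k,j-1})(1-u_{kj}),\\
&0\le u_{k1}\le u_{k2}\le\dots\le1,\\
&z_i\ge0,\qquad z_i\ge u_{kj}\ \text{ whenever }\omega^i_k=t_{kj},\ j\ge 1.
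\end{aligned} \tag{16}$$

They add $O(mS)$ variables and inequalities to $\mathcal X$. System (16) is the continuous relaxation of the extended formulation of Luedtke, Ahmed and Nemhauser [14]. The next lemma is the usual threshold interpretation of such relaxations; cf. [13].

**Lemma 3** *For $x\in\mathcal X$ and $r\geq 0$, system (16) has a solution with $\sum_i\pi_iz_i\le r$ if and only if some $(x,Y)\in\mathcal W$ has $EV_R(Y)\le r$.*

Proof: Given $Y$, take $u_{kj}=\mathrm{Prob}(Y_k<t_{kj})$ and $z_i=\mathrm{Prob}(\omega^i\not\le Y)$.

Conversely, let $U$ be uniform on $(0,1)$ and put

$$Y_k=\ell_k+\textstyle\sum_{j\geq 1}(t_{kj}-t_{k,j-1})\mathbf 1\{u_{kj}<U\}.$$

Then $Y\ge\ell$ and $EY\le Tx$. Moreover, $Y_k<t_{kj}$ exactly when $U\le u_{kj}$. Hence $\omega^i\not\le Y$ implies $U\le z_i$. □

For a general distribution, randomization only relaxes the probabilistic constraint. Under tail concavity nothing is lost.

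**Theorem 3** *Let $P$ be tail concave with parameters $(\varepsilon_0,\ell)$, and let $0<\varepsilon\le\varepsilon_0$.*

- *(i) A decision $x$ is feasible for (2) if and only if some $(x,Y)\in\mathcal W$ has $EV_P(Y)\le\varepsilon$.*
- *(ii) Suppose that $\psi_{\varepsilon_1}(P)<\infty$ for some $\varepsilon_1\in(0,\varepsilon)$, and put $N_0=(\psi_{\varepsilon_1}(P)-\psi_\varepsilon(P))/(\varepsilon-\varepsilon_1)$. Then*

$$\psi_\varepsilon(P)=\max_{N\ge0}\,[\varphi_N(P)-N\varepsilon]. \tag{17}$$

  *If $N>N_0$ and $(x,Y)$ solves (15) for $P$, then $r:=EV_P(Y)\le\varepsilon$, and $x$ is an optimal solution of (2) at level $r$.*

Proof: (i) If $x$ is feasible, then $Tx\ge\ell$, and we take $Y\equiv Tx$. Conversely, Lemma 1 gives $V_P(Tx)\le V_P(EY)\le EV_P(Y)$.

(ii) The function $r\mapsto\inf\{c^\top x:(x,Y)\in\mathcal W,\ EV_P(Y)\le r\}$ is convex and nonincreasing, and it is finite for $r\ge\varepsilon_1$. By (i) it equals $\psi_r(P)$ for $0<r\le\varepsilon_0$. So it has a subgradient $-N^*$ at $\varepsilon$, with $0\le N^*\le N_0$. For every $w=(x,Y)\in\mathcal W$ and $r=EV_P(Y)$, it follows that

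$$\Phi_N(w,P)\ge\psi_\varepsilon(P)+N\varepsilon+(N-N^*)(r-\varepsilon).$$

On the other hand, $\varphi_N(P)\le\psi_\varepsilon(P)+N\varepsilon$ for all $N\ge0$. Taking $N=N^*$ proves (17).

For $N>N_0$, the same two inequalities force $r\le\varepsilon$ at an optimum. By Lemma 1, $x$ is then feasible at level $r$. A cheaper decision $x'$ feasible at that level would make $(x',Tx')$ a better solution of (15). □

In particular, let $x_0\in\mathcal X$ have violation probability at most $\varepsilon/2$. Then every $N>2(c^\top x_0-\min_{\mathcal X}c^\top x)/\varepsilon$ ensures the prescribed level.

## 4 Contamination bounds

### 4.1 An arbitrary contaminating distribution

Suppose that neither $P$ nor $Q$ is known. We are given $\lambda<1$, $\delta\ge0$ and a finitely supported distribution $R$ with

$$\sup_y|F_R(y)-F_{P_\lambda}(y)|\le\delta. \tag{18}$$

Lower orthants have VC dimension $m$. Hence the empirical distribution of $S$ independent draws from $P_\lambda$ satisfies (18), with probability at least $1-\gamma$, for $\delta=O(\sqrt{(m+\ln(1/\gamma))/S})$; see [7]. Put

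$$\beta=(1-\lambda)\varepsilon+\lambda+\delta,\qquad \varepsilon'=\varepsilon+\frac{\lambda+2\delta}{1-\lambda}.$$

**Theorem 4** *Assume (18), $\varepsilon>0$, $\varepsilon'<1$ and $\psi_\varepsilon(P)<\infty$. Let $\hat\ell_k=\min\{t:R(\omega_k>t)\le\beta\}$. Let $\hat x$ minimize $c^\top x$ subject to $\sum_i\pi_iz_i\le\beta$ and to (16), formed with $\hat\ell$ in place of $\ell$. Then*

$$c^\top\hat x\le\psi_\beta(R)\le\psi_\varepsilon(P).$$

- *(i) If $P$ is tail concave with parameters $(\varepsilon_0,\ell)$ and $\varepsilon'\le\varepsilon_0$, then $V_P(T\hat x)\le\varepsilon'$. Moreover,*

$$\psi_{\varepsilon'}(P)\le c^\top\hat x\le\psi_\varepsilon(P),\qquad \psi_{\beta+\lambda+2\delta}(R)\le c^\top\hat x\le\psi_\beta(R). \tag{19}$$

- *(ii) If $P$ is any log-concave distribution, then*

$$V_P\Big(\hat\ell+\frac{T\hat x-\hat\ell}{1-\varepsilon'}\Big)\le\varepsilon'.$$

Proof: By (3) and (18),

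$$(1-\lambda)V_P-\delta\le V_R\le(1-\lambda)V_P+\lambda+\delta. \tag{20}$$

Thus $V_P(Tx)\le\varepsilon$ implies $V_R(Tx)\le\beta$. This in turn implies $Tx\ge\hat\ell$, so $x$ is feasible for the linear program by Lemma 3 with $Y\equiv Tx$. Hence $\hat x$ exists and the cost bounds hold.

Lemma 3 also provides $Y\ge\hat\ell$ with $EY\le T\hat x$ and $EV_R(Y)\le\beta$. By (20),

$$EV_P(Y)\le(\beta+\delta)/(1-\lambda)=\varepsilon'.$$

(i) Letting all coordinates but one tend to infinity in (20), we get

$$P(\omega_k>\hat\ell_k)\le\varepsilon'<P(\omega_k>\ell_k).$$

Hence $Y\ge\hat\ell\ge\ell$, and Lemma 1 yields $V_P(T\hat x)\le\varepsilon'$. By (20), $V_R(T\hat x)\le\beta+\lambda+2\delta$. These two inequalities give the lower bounds in (19).

(ii) Let $p=EF_P(Y)\ge1-\varepsilon'$ and $y=E[F_P(Y)Y]/p$. Since $F_P\le1$ and $Y\ge\hat\ell$,

$$y-\hat\ell\le(EY-\hat\ell)/p\le(T\hat x-\hat\ell)/(1-\varepsilon').$$

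By log-concavity of $F_P$ and convexity of $u\ln u$,

$$\ln F_P(y)\ge E[F_P(Y)\ln F_P(Y)]/p\ge\ln p.\qquad\square$$

The right half of (19) concerns a scenario problem of a type that is NP-hard in general. Under the assumptions of (i), its linear relaxation solves it up to a shift of $\lambda+2\delta$ in the level.

The next example shows that the loss $\lambda/(1-\lambda)$ in the left half cannot be reduced, even with unlimited data and computation. It uses the two-point argument of robust statistics, cf. [6].

EXAMPLE 2
Let $m=n=1$ and $c=T=1$, and let $\mathcal X$ be a long interval. Put $\Delta=\lambda/(1-\lambda)$, and suppose that $0<\Delta\le\varepsilon$ and $\varepsilon+\Delta\le1/e$. With $t_0=-\ln(\varepsilon+\Delta)$ and $\kappa=\Delta/\varepsilon$, consider on $[0,\infty)$ the densities

$$\tilde f(t)=e^{-t},\qquad f(t)=e^{-t}\min\{C,e^{-\kappa(t-t_0)}\}.$$

The integral of $f$ is $1-\Delta$ for $C=1$, and it is $e^{\kappa t_0}/(1+\kappa)\ge1$ for $C=e^{\kappa t_0}$. Choose $C$ between these values so that the integral is $1$.

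Both densities are log-concave. Their hazard rates lie in $[1,2]$, so both are 2-regular. The corresponding distributions satisfy $P(\omega>t_0)=\varepsilon$ and $\tilde P(\omega>t_0)=\varepsilon+\Delta$.

We have $f\ge\tilde f$ before $t_0$ and $f\le\tilde f$ after it. Hence $(\tilde f-f)^+/\Delta$ and $(f-\tilde f)^+/\Delta$ are densities. Contaminating $P$ by the first and $\tilde P$ by the second gives the same density, $(1-\lambda)\max\{f,\tilde f\}$.

A rule which sees only this density, and whose cost never exceeds the uncontaminated optimum, must return $x\le t_0$. Under $\tilde P$ its violation probability is then at least $\varepsilon+\lambda/(1-\lambda)$.

### 4.2 Global bounds for mixtures

Let $P^j$ be finitely many tail concave distributions with parameters $(\varepsilon_0,\ell^j)$. They may describe, for example, an ordinary regime and several stress regimes. Let $\ell$ be the componentwise maximum of the $\ell^j$, and form $\mathcal W$ with this $\ell$.

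**Theorem 5** *Let $\varepsilon>0$, and let $P$ and $Q$ be mixtures of the $P^j$ in which every weight is at least $\varepsilon/\varepsilon_0$. Then for all $\lambda\in[0,1]$ the distribution $P_\lambda$ is tail concave with parameters $(\varepsilon,\ell)$, and the contaminated program (2) is convex.*

*Suppose also that some $x_0\in\mathcal X$ has violation probability below $\varepsilon$ under both $P$ and $Q$. Then, for any points $w_N\in\mathcal W$ and all $\lambda\in[0,1]$,*

$$\begin{aligned}
\psi_\varepsilon(P_\lambda)&\ge\sup_{N\ge0}\,[(1-\lambda)\varphi_N(P)+\lambda\varphi_N(Q)-N\varepsilon],\\
\psi_\varepsilon(P_\lambda)&\le\sup_{N\ge0}\,[(1-\lambda)\Phi_N(w_N,P)+\lambda\Phi_N(w_N,Q)-N\varepsilon].
\end{aligned} \tag{21}$$

*The lower bound is exact at $\lambda=0$ and $\lambda=1$. The upper bound is exact at $\lambda=0$ if each $w_N$ solves (15) for $P$.*

Proof: The weights $\pi_j$ of $P_\lambda$ are again at least $\varepsilon/\varepsilon_0$. Choosing $j$ with $\ell_k=\ell^j_k$ shows that $P_\lambda(\omega_k>\ell_k)>\pi_j\varepsilon_0\ge\varepsilon$.

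If $V_{P_\lambda}(b)\le\varepsilon$, then $V_{P^j}(b)\le\varepsilon/\pi_j\le\varepsilon_0$ for every $j$. Averaging the inequalities (4) for the components gives (4) for $P_\lambda$. Convexity follows from Lemma 1.

The point $x_0$ makes Theorem 3(ii) applicable to every $P_\lambda$. Linearity of $\Phi_N$ in the distribution gives

$$(1-\lambda)\varphi_N(P)+\lambda\varphi_N(Q)\le\varphi_N(P_\lambda)\le(1-\lambda)\Phi_N(w_N,P)+\lambda\Phi_N(w_N,Q).$$

Substituting this into (17) proves (21) and the statements about the endpoints. □

The last display is the classical pair of contamination bounds for a penalty model, as used in [4]. Identity (17) turns it into bounds for the probabilistic program itself. For the path between two single components $P^1$ and $P^2$, the theorem covers contamination weights between $\varepsilon/\varepsilon_0$ and $1-\varepsilon/\varepsilon_0$.

## 5 Conclusions

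Under the assumptions of Theorem 2 or Corollary 1, probability functions are concave at high reliability. The proof needs neither independence nor symmetry. It reduces the problem to one-dimensional unimodal densities by a convex partition of the sample space.

Unlike log-concavity, concavity is preserved by averaging. For random right-hand sides this gives an exact convex penalty model, and global contamination bounds for mixtures with sufficiently large weights. It also gives a linear program which, under arbitrary contamination and up to sampling error, loses only the unavoidable $\lambda/(1-\lambda)$ in reliability.

The exact results are confined to high reliability, and Example 1 shows that tail concavity can fail outside this range. For other log-concave problems, Theorem 4(ii) retains the same loss in reliability but enlarges the margin $T\hat x-\hat\ell$ by the factor $1/(1-\varepsilon')$. We do not know whether a polynomial-time method can remove that factor while keeping the loss linear in $\lambda$.
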